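# The Number of Active Units in Feedforward Neural Networks with Ω-Shaped Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden unit with a compactly supported Ω-shaped activation function is silent outside a slab, so a large network may use few units on each input. We determine how few suffice for a three layer network on a cube of dimension $d\ge2$. To approximate the unit ball of $C^r$ within $\varepsilon$ in $L^p$, $2\le p\le\infty$, the least average number of active units has order $\varepsilon^{-(d-1)/r}$. The lower bound allows any number of hidden units, any weights and any bounded Borel activation functions. The Hermite network of Chen and Bastani attains it. For $d\ge3$, we also show that the exact order for the $L^2$ approximation of the indicator of a fixed central ball is $\varepsilon^{-2(d-2)}$. Both lower bounds follow from an uncertainty principle for measures carried by segments of small total length.

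## 1 Introduction

A feedforward network has two costs. One is the number of hidden units that must be stored, and the other is the number that respond to a given input. The two can differ greatly when the activation function acts as a band filter.

Chen and Bastani [1] studied such functions under the name *Ω-shaped*. These equal 1 on a central interval or point, have absolute value less than 1 elsewhere, and tend to 0 at infinity. Their main theorem says that three layer networks with a continuous Ω-shaped activation function are dense in the continuous functions on a cube. Their example, the Hermite network, has $l$ groups of $k$ parallel units with activation function

$$
H(z)=\begin{cases}2|z|^3-3z^2+1,&|z|\le1,\\0,&|z|>1.\end{cases}
$$

At most two units in a group respond to any input. The network therefore uses at most $2l$ units at a time, however large $k$ is.

We ask whether another hidden layer can do better. It might use very thin slabs in very many directions, with different directions in different parts of the cube and with large output weights that cancel. The following definitions allow all of this. We take the input cube to be $I^d$, where $I=[-3,3]$ and $d\ge2$. Any other cube reduces to this one by an affine change of variables.

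**Definition** A *ridge network* is a finite sum

$$
G(x)=\sum_{j=1}^N g_j(w_j\cdot x),
$$

where the $w_j\in\mathbb R^d$ are unit vectors and the $g_j:\mathbb R\to\mathbb R$ are bounded Borel functions. Unit $j$ is *active* at $x$ if $g_j(w_j\cdot x)\ne0$.

Every three layer network with a bounded Borel activation function has this form. The scale, threshold and output weight of a unit are absorbed into $g_j$.

**Definition** The *mean activity* $A(G)$ is the average number of active units for $x$ uniform in $I^d$. The *peak activity* is the largest number of active units at a point of $I^d$.

Much is known about the size $N$. Maiorov [2] proved that Sobolev functions of smoothness $r$ require order $\varepsilon^{-(d-1)/r}$ ridge functions for $L^2$ error $\varepsilon$. Gordon, Maiorov, Meyer and Reisner [3] studied the uniform norm. Geuchen, Salanevich, Schavemaker and Voigtlaender [4] prove the lower bound with bounded derivatives and $L^1$ error, and extend it to multivariate ridge functions. Oskolkov [5] and Konovalov, Leviatan and Maiorov [6] obtained lower bounds for radial targets. These are the results closest to ours. They count directions, and a network of bounded activity can have arbitrarily many directions.

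Activity itself has been studied for rectified linear units. Awasthi, Dikkala, Kamath and Meka [7] approximate sparsely active networks on the Boolean cube by polynomials whose degree depends on the size and the weights. Li et al. [8] bound the Rademacher complexity of sparsely active networks. In geometry, Bang's plank theorem [9] bounds the total width of slabs that cover a convex body, and [10] gives stability estimates for such covers. The need to cover the support of the target, however, gives only a constant lower bound on $A(G)$.

We will show that Maiorov's order $\varepsilon^{-(d-1)/r}$ remains a lower bound in $L^2$ when the size is replaced by the mean activity. Since $A(G)\le N$, this strengthens the $L^2$ size bound. It also shows that the activity of the Hermite network on $C^r$ cannot be improved by more than a constant factor, at any cost in size.

Section 2 proves this lower bound. Section 3 treats a decision function and gives some consequences. Section 4 constructs Hermite networks that attain both lower bounds, and Section 5 concludes.

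## 2 Neural Network Limitations

Put $D=d-1$. We write $\|\cdot\|_2$ for the norm of $L^2(I^d)$, and $E_n(f)$ for the distance in this norm from $f$ to the polynomials of degree less than $n$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ may depend on $d$, $r$ and fixed auxiliary choices, but never on the network or on $\varepsilon$. Other standard notation is collected in the Appendix. Our main target is

$$
f_r(x)=\sum_{i=0}^\infty 2^{-ir}\cos(2^i|x|^2).
$$

**Theorem 1** *Let $d\ge2$ and $r>0$. There are $c,\varepsilon_0>0$, depending only on $d$ and $r$, such that for $0<\varepsilon\le\varepsilon_0$ every ridge network with $\|f_r-G\|_2\le\varepsilon$ satisfies*

$$
A(G)\ge c\,\varepsilon^{-(d-1)/r}.
$$

*For each such $\varepsilon$, the same statement holds with $f_r$ replaced by a suitable function in the unit ball of $C^r(I^d)$.*

We use three known results. The first concerns the Radon transform $R\varphi(w,t)$, the integral of $\varphi$ over the hyperplane $w\cdot x=t$. It can be found in [11, Chapter II]. For the second, see [12]. The third is the Cauchy–Schwarz inequality for singular values.

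**Range theorem (Helgason, Ludwig)** *Let $F$ be smooth on $S^{d-1}\times\mathbb R$, vanish for $|t|\ge t_0$, and satisfy $F(-w,-t)=F(w,t)$. Suppose that for every integer $k\ge0$ the moment $\int F(w,t)t^k\,dt$ is the restriction of a homogeneous polynomial of degree $k$. Then $F=R\varphi$ for a smooth $\varphi$ supported in $|x|\le t_0$. By Plancherel's formula,*

$$
\int|\varphi|^2\lesssim\int_{S^{d-1}}\|F(w,\cdot)\|_{W^{D/2,2}(\mathbb R)}^2\,dw .
$$

**Jackson theorem** *A function $f\in C^r(I^d)$ is uniformly within $Cn^{-r}\|f\|_{C^r}$ of a polynomial of degree less than $n$. Also, $E_n(f)\le Cn^{-1}\|f\|_{W^{1,2}(I^d)}$.*

**Rank inequality** *For matrices of compatible sizes,*

$$
|\operatorname{tr}(MB)|\le(\operatorname{rank}M)^{1/2}\|M\|_{HS}\|B\|_{op}.
$$

In the space of hyperplanes, a slab is a segment, and a network is a measure carried by such segments. Their total length is controlled by $A(G)$. The norm of $G$ controls the Fourier coefficients of this measure only inside a double cone, which is the "bow tie" of tomography [13]. Outside the cone they may be arbitrarily large.

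Lemma 1 is an uncertainty principle that uses only the coefficients inside the cone. We arrange them in a matrix whose approximate rank is controlled by the total length of the segments. The eigenvalue count in Step 4 follows Landau [14]. Lemmas 2 and 3 then transfer the principle to networks.

**Lemma 1** *Let $a$ be a positive integer and $b=4da$. Take finitely many points $\alpha_j\in\mathbb T^D$ and functions $u_j\in L^\infty(\mathbb T)$. Let $s_j$ be the normalized measure of $\{u_j\ne0\}$, and put*

$$
S=\sum_js_j,\qquad V(m,n)=\sum_j e^{-\mathrm i m\cdot\alpha_j}\hat u_j(n)\quad(m\in\mathbb Z^D,\ n\in\mathbb Z),
$$

$$
\mathcal E=\sum_{|n|\ge b}|n|^{-D}\sum_{|m|_\infty\le |n|/(2d)}|V(m,n)|^2 .
$$

*Then every trigonometric polynomial $P$ with frequencies in $[2b,8b]$ satisfies*

$$
\Big|\sum_nV(0,n)\overline{\hat P(n)}\Big|^2\le20(152d)^D\,S\,\mathcal E\,\|P\|_\infty^2 .
$$

**Proof.** Denote the sum on the left by $\sigma$. Parseval's identity shows that $\mathcal E$ is finite.

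*Step 1: the matrix.* Fix a large integer $L$ and a slope $\xi\in[0,1]^D$. For $p=1,\dots,L$, let

$$
Q_p=\lfloor pa\xi\rfloor+\{0,\dots,a-1\}^D,
$$

with the integer part taken in each coordinate. The $p$th block of rows consists of the pairs $(m,n)$ with

$$
m\in Q_p,\qquad n\in10bp+\{0,\dots,b-1\}.
$$

The $p$th block of columns consists of the pairs $(m',n')$ with

$$
m'\in Q_p,\qquad n'\in10bp+\{-8b,\dots,-b-1\}.
$$

Let $M$ be the matrix with entries $V(m-m',n-n')$. It has $La^Db$ rows.

*Step 2: the trace.* Define a matrix $B$ of the transposed shape. Its entry at $((m',n'),(m,n))$ is $\overline{\hat P(n-n')}$ if the two pairs have the same block number and $m=m'$, and is 0 otherwise. This is a direct sum of submatrices of the Fourier matrix of multiplication by $\overline P$, so $\|B\|_{op}\le\|P\|_\infty$.

For a fixed row, the differences $n-n'$ within its block take every integer value in $[2b,8b]$ exactly once. Hence

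$$
\operatorname{tr}(MB)=La^Db\,\sigma. \tag{1}
$$

*Step 3: the Hilbert–Schmidt norm.* Consider row block $p$ and column block $p'$. Put $k=p-p'$ and $k_*=\max(1,|k|)$. An entry between these blocks has the form $V(m,n)$ with

$$
n\in10bk+[b+1,9b-1],\qquad |m-ka\xi|_\infty<a. \tag{2}
$$

It follows that

$$
bk_*\le|n|\le19bk_*,\qquad |m|_\infty\le2ak_*\le|n|/(2d).
$$

Thus every entry of $M$ is among the coefficients in $\mathcal E$.

A given $(m,n)$ determines $k$. It occurs in at most $L$ pairs of blocks, and at most $a^Db$ times in each. If $\xi$ is uniformly distributed, the second condition in (2) has probability at most $(2/k_*)^D\le(38b/|n|)^D$. We can therefore choose $\xi$ so that

$$
\|M\|_{HS}^2\le La^Db\,(38b)^D\mathcal E. \tag{3}
$$

*Step 4: the approximate rank.* All the indices $n,n'$ of Step 1 lie in one interval of $\ell=10bL$ integers. On this interval let $U_j=(\hat u_j(n-n'))$ be the Toeplitz matrix of $u_j$. Let $\Gamma_j$ be the Toeplitz matrix of the indicator $e_j$ of $\{u_j\ne0\}$. Both are compressions of multiplication operators, so

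$$
0\le\Gamma_j\le 1,\qquad U_jU_j^*\le\|u_j\|_\infty^2\Gamma_j .
$$

As $\ell\to\infty$, Parseval's identity gives

$$
\operatorname{tr}\Gamma_j=\ell s_j,\qquad 
\operatorname{tr}\Gamma_j^2=\sum_{|n|<\ell}(\ell-|n|)|\hat e_j(n)|^2=\ell s_j-o(\ell).
$$

Let $\Pi_j$ be the spectral projection of $\Gamma_j$ for the eigenvalues above $1/2$. Its rank is at most $2\ell s_j$. Since $t\le2t(1-t)$ on $[0,1/2]$,

$$
\|(1-\Pi_j)U_j\|_{HS}^2\le\|u_j\|_\infty^2\operatorname{tr}\big((1-\Pi_j)\Gamma_j\big)
\le2\|u_j\|_\infty^2\operatorname{tr}(\Gamma_j-\Gamma_j^2)=o(\ell).
$$

Now $M=\sum_jX_jU_jY_j^*$. Here $X_j$ sends a vector $(v_n)$ to the vector $(e^{-\mathrm i m\cdot\alpha_j}v_n)$ indexed by the rows, and $Y_j$ does the same for the columns. Both have norm $a^{D/2}$, whatever $\xi$ is. Splitting each $U_j$ by $\Pi_j$ gives

$$
M=M'+M'',\qquad \operatorname{rank}M'\le20bLS,\qquad\|M''\|_{HS}=o(\sqrt L).
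$$

*Step 5: the limit.* Apply the rank inequality to $M'$ and to $M''$, whose rank is at most $La^Db$. By (1) and (3),

$$
La^Db\,|\sigma|\le\|P\|_\infty(20bLS)^{1/2}\big(La^Db(38b)^D\mathcal E\big)^{1/2}+o(L).
$$

Divide by $L$ and let $L\to\infty$. Since $38b/a=152d$, the lemma follows. Q.E.D.

The number of the $u_j$ and their sizes entered only the term $o(L)$. This is why Theorem 1 needs no bound on the size or the weights.

We call a network *symmetric* if its units come in pairs $(w,g(t))$ and $(-w,g(-t))$. Any network can be made symmetric by splitting each unit into two such halves. This preserves the function $G$ and doubles $A(G)$.

**Lemma 2** *Let $G$ be a symmetric ridge network. There is $\rho\in[1,2]$ such that, with*

$$
u_j(\psi)=g_j(\rho\cos\psi)\sin^{2d}\psi,\qquad U(n)=\sum_j\hat u_j(n),
$$

*the following hold.*

1. *If $b\in\{8d,16d,32d,\dots\}$ and $P$ has its frequencies in $[2b,8b]$, then*
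$$
\Big|\sum_nU(n)\overline{\hat P(n)}\Big|\lesssim A(G)^{1/2}\,E_{b/2}(G)\,\|P\|_\infty .
$$
2. *If $|n|<32d$, then $|U(n)|\lesssim\|G\|_2$.*

**Proof.** *Step 1: the radius.* Let $Z_j=\{t\in[-2,2]:g_j(t)\ne0\}$. A hyperplane within distance 2 of the origin meets $I^d$ in a set containing a $D$-dimensional unit ball. Hence $\sum_j|Z_j|\lesssim A(G)$. The normalized measure of $\{u_j\ne0\}$ is

$$
s_j(\rho)=\frac1\pi\int_{Z_j\cap(-\rho,\rho)}\frac{dt}{\sqrt{\rho^2-t^2}} .
$$

Since $\rho^2-t^2\ge\rho-|t|$ here, we have $\int_1^2s_j(\rho)\,d\rho\le|Z_j|$. Fix $\rho$ with $\sum_js_j(\rho)\lesssim A(G)$.

*Step 2: from the sphere to the torus.* Write a unit vector as $w=(w',z)$, with $w'\in\mathbb R^D$. Let $T_n$ be the Chebyshev polynomials, and put $T_m(w')=\prod_iT_{|m_i|}(w'_i)$.

To unit $j$ attach the $2^D$ points $(\pm\arccos w'_{j,1},\dots,\pm\arccos w'_{j,D})$ of $\mathbb T^D$, each carrying the function $2^{-D}z_j^2u_j$. In the notation of Lemma 1, we then have $S\lesssim A(G)$ and

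$$
V(m,n)=\sum_jz_j^2\,T_m(w_j')\,\hat u_j(n),\qquad
\hat u_j(n)=\frac1\pi\int_{-1}^1g_j(\rho t)\,T_{|n|}(t)(1-t^2)^{d-1/2}dt. \tag{4}
$$

We claim that

$$
\mathcal E\lesssim E_{b/2}(G)^2. \tag{5}
$$

Given (5), Lemma 1 proves part 1 with $\sum_jz_j^2\hat u_j(n)$ in place of $U(n)$. Any coordinate can play the role of $z$, and the squares of the coordinates sum to 1. Adding the $d$ inequalities then proves part 1.

*Step 3: test functions for (5).* The numbers $V(m,n)$ are real, and even in $n$ and in each $m_i$. By symmetry of the network, they vanish when $|m|_1+n$ is odd. It is enough to consider the indices with

$$
n\ge b,\qquad 0\le m_i\le n/(2d),\qquad |m|_1+n\ \text{even}.
$$

For a finitely supported real array $c(m,n)$ on these indices, set

$$
F(w,t)=z^2\sum_{m,n}c(m,n)\,T_m(w')\,T_n(t)\,(1-t^2)_+^{d-1/2}.
$$

Then $F(-w,-t)=F(w,t)$. The $k$th moment of the term $(m,n)$ is a multiple of

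$$
z^2T_m(w')\int_0^\pi\cos^k\psi\,\sin^{2d}\psi\,\cos n\psi\,d\psi .
$$

The integral vanishes unless $k\ge n-2d$ and $k\equiv n\pmod 2$. In that case every monomial of $z^2T_m(w')$ has the parity of $k$ and degree at most

$$
2+n/2\le n-2d\le k,
$$

because $n\ge8d$. Multiplying the monomials by powers of $|w|^2$ makes the moment homogeneous of degree $k$. Also, all moments of order less than $b/2$ vanish.

Convolve $F$ in $t$ with an even smooth probability density supported in $[-\delta,\delta]$, where $\delta\le1/2$. The $k$th moment of the result $F_\delta$ is a combination of the moments of $F$ of orders $k,k-2,\dots$. Both moment properties therefore persist.

The range theorem gives $F_\delta=R\varphi_\delta$, with $\varphi_\delta$ supported in $|x|\le3/2$. This function is orthogonal to all $(w\cdot x)^k$ with $k<b/2$, and hence to every polynomial $q$ of degree less than $b/2$. Thus

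$$
\sum_j\int g_j(\rho t)F_\delta(w_j,t)\,dt=\int (G-q)(\rho x)\,\varphi_\delta(x)\,dx .
$$

The points $\rho x$ in the last integral lie in $I^d$. Convolution does not increase Sobolev norms, and $F_\delta\to F$ uniformly. By (4) and the Cauchy–Schwarz inequality,

$$
\Big|\sum_{m,n} c(m,n)V(m,n)\Big|^2\lesssim E_{b/2}(G)^2\int_{S^{d-1}}\|F(w,\cdot)\|_{W^{D/2,2}}^2\,dw. \tag{6}
$$

*Step 4: the norm of $F$.* With $t=\cos\psi$,

$$
\sum_nc_nT_n(t)(1-t^2)^{d-1/2}=\sin^{2d-1}\psi\sum_nc_n\cos n\psi .
$$

Each application of $d/dt=-(\sin\psi)^{-1}d/d\psi$ lowers the power of $\sin\psi$ by at most two, and $2d-1-2D=1$. So the derivatives up to order $D$ vanish at $t=\pm1$, and

$$
\Big\|\sum_nc_nT_n(t)(1-t^2)_+^{d-1/2}\Big\|_{W^{s,2}(\mathbb R)}^2\lesssim\sum_n(1+n)^{2s}|c_n|^2
$$

for $s=0$ and $s=D$. By interpolation it also holds for $s=D/2$. Next, for fixed $n$, orthogonality of the Chebyshev polynomials gives

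$$
\begin{aligned}
\int_{S^{d-1}}z^4\Big|\sum_mc(m,n)T_m(w')\Big|^2dw
&=2\int_{|w'|<1}(1-|w'|^2)^{3/2}\Big|\sum_mc(m,n)T_m(w')\Big|^2dw'\\
&\le2\int_{[-1,1]^D}\Big|\sum_mc(m,n)T_m(w')\Big|^2\prod_i\frac{dw_i'}{\sqrt{1-w_i'^2}}\\
&\le2\pi^D\sum_mc(m,n)^2 .
\end{aligned}
$$

The integral in (6) is therefore at most a constant times $\sum n^Dc(m,n)^2$. Duality now gives (5), and part 1 is proved.

*Step 5: low frequencies.* For odd $n$, symmetry gives $U(n)=0$. For even $n$, the function $T_{|n|}(t)(1-t^2)_+^{d-1/2}$ is a linear combination of the functions $(1-t^2)_+^{d-1/2+i}$ with $0\le i\le|n|/2$. These are constant multiples of the Radon transforms of $(1-|x|^2)_+^{d/2+i}$. By (4), $U(n)$ is then the integral of $G(\rho x)$ against a fixed bounded function on the unit ball. This proves part 2. Q.E.D.

The radius $\rho$ depends on the network. The next lemma gives test functions that do not.

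**Lemma 3** *Let $K$ be a positive multiple of 4, let $0<r<K$, and let $\lambda\ge1$. Let $\kappa$ be smooth and supported in $[1/16,1/4]$, with $|\kappa^{(i)}|\le\lambda^i$ for $0\le i\le4d+K+1$. Put*

$$
\varphi(x)=\lambda^{-4d-K}\,\Delta^{K/2}\big[\kappa^{(4d)}(|x|^2)\big].
$$

*Suppose that $\|f\|_2\le C_0$ and $E_n(f)\le C_0n^{-r}$ for all $n\ge1$. Then every ridge network with $\|f-G\|_2\le\varepsilon\le1$ satisfies*

$$
\Big|\int f\varphi\Big|\le\varepsilon\|\varphi\|_2+C\lambda^{-D/2}\Big(A(G)^{1/2}(\varepsilon+\lambda^{-r})+\lambda^{-K}\Big), \tag{7}
$$

*where $C$ depends only on $d,K,r,C_0$.*

**Proof.** We may assume that $G$ is symmetric. It suffices to bound $|\int G\varphi|$ by the last term of (7).

The Radon transform of $\lambda^{-4d}\kappa^{(4d)}(|x|^2)$ does not depend on $w$. It equals

$$
\Phi(t)=c_d\,\lambda^{-4d}\int_0^\infty\kappa^{(4d)}(t^2+v)\,v^{D/2-1}dv,
$$

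and it vanishes for $|t|>1/2$. We claim that

$$
\|\Phi^{(i)}\|_\infty\lesssim\lambda^{i-D/2}\qquad(0\le i\le K+1). \tag{8}
$$

By the chain rule it is enough to bound the same expression with $\kappa^{(4d+i)}$ in place of $\kappa^{(4d)}$. Split the integral by a smooth cutoff at $v\approx1/\lambda$. The part near 0 is $O(\lambda^{i-D/2})$ directly. In the other part, $4d$ integrations by parts give a constant times

$$
\lambda^{i-4d}\int_{1/\lambda}^\infty v^{D/2-1-4d}dv\lesssim\lambda^{i-D/2}.
$$

This proves (8).

Since $R\Delta=\partial_t^2R$, we have $R\varphi=\lambda^{-K}\Phi^{(K)}$. Take $\rho$ from Lemma 2 and define the smooth even periodic function

$$
P(\psi)=\rho\,\lambda^{-K}\,\Phi^{(K)}(\rho\cos\psi)\,|\sin\psi|^{1-2d}.
$$

The substitution $t=\rho\cos\psi$ gives

$$
\int G\varphi=\sum_j\int_0^\pi u_jP\,d\psi=\pi\sum_nU(n)\hat P(n), \tag{9}
$$

where $U$ and $\hat P$ are real and even.

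On the support of $P$ we have $|\cos\psi|\le1/2$. Hence (8) gives $\|P'\|_\infty\lesssim\lambda^{1-D/2}$. Expressing $\partial_t$ through $\partial_\psi$ and moving the derivatives outside, we can also write

$$
P=\lambda^{-K}\sum_{i=0}^K\partial_\psi^i\big[c_i(\psi)\,\Phi(\rho\cos\psi)\big], \tag{10}
$$

where the $c_i$ are bounded uniformly in $\rho$.

Choose a smooth $\zeta\ge0$ supported in $[2,8]$ with $\sum_{i\in\mathbb Z}\zeta(2^{-i}\tau)=1$ for $\tau>0$. For $b\in\{8d,16d,\dots\}$, define $P_b$ by $\hat P_b(n)=\zeta(n/b)\hat P(n)$. By Poisson summation, the multiplier $\zeta(n/b)n^i$ has norm $O(b^i)$ on $L^\infty(\mathbb T)$ for each fixed integer $i$. Applying this to (10), and with $i=-1$ to $P'$, gives

$$
\|P_b\|_\infty\lesssim\lambda^{-D/2}\min\{(b/\lambda)^K,\ \lambda/b\}.
$$

The functions $P_b$ and their conjugates account for all frequencies $|n|\ge32d$ in (9). For $|n|<32d$, formula (10) gives $|\hat P(n)|\lesssim\lambda^{-D/2-K}$. Lemma 2 now yields

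$$
\Big|\int G\varphi\Big|\lesssim\lambda^{-D/2}\Big(A(G)^{1/2}\sum_b\min\{(b/\lambda)^K,\lambda/b\}\,E_{b/2}(G)+\lambda^{-K}\|G\|_2\Big).
$$

Finally, $\|G\|_2\le C_0+1$ and $E_{b/2}(G)\le\varepsilon+C_0(b/2)^{-r}$. Since $r<K$, the sum over $b$ is $O(\varepsilon+\lambda^{-r})$. Q.E.D.

**Proof of Theorem 1.** Fix a multiple $K>r$ of 4. By Jackson's theorem, for $\mu\ge1$ the function $\cos(\mu|x|^2)$ is uniformly within $\min\{1,C(\mu/n)^K\}$ of a polynomial of degree less than $n$. Summing over $\mu=2^i$ shows that

$$
\inf_{\deg q<n}\ \sup_{I^d}|f_r-q|\lesssim n^{-r}. \tag{11}
$$

So Lemma 3 applies to $f_r$.

Let $\lambda$ be a power of 2 and take $\kappa(s)=\chi(s)\cos\lambda s$. Here $\chi\ge0$ is a fixed nonzero smooth function supported in $[1/16,1/4]$, scaled so that the derivative bounds hold for all $\lambda\ge1$. On functions of $s=|x|^2$ the Laplacian acts as $4s\partial_s^2+2d\partial_s$. Therefore

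$$
\varphi(x)=\operatorname{Re}\big(a_\lambda(s)e^{\mathrm i\lambda s}\big),\qquad a_\lambda(s)=(4s)^{K/2}\chi(s)+O(1/\lambda),
$$

where $a_\lambda$ is supported in $[1/16,1/4]$ and each of its derivatives is bounded uniformly in $\lambda$. In particular, $\|\varphi\|_2\lesssim1$.

In polar coordinates,

$$
\int\cos(\mu|x|^2)\varphi(x)\,dx=c_d'\int\cos(\mu s)\operatorname{Re}\big(a_\lambda(s)e^{\mathrm i\lambda s}\big)s^{d/2-1}ds .
$$

For $\mu=\lambda$ this tends to a number $\gamma>0$ as $\lambda\to\infty$. If $\mu$ is any other power of 2, then $|\lambda\pm\mu|\ge\lambda/2$, and integration by parts gives $O(\lambda^{-K})$ uniformly in $\mu$. Thus, for large $\lambda$,

$$
\int f_r\varphi\ge\tfrac12\gamma\lambda^{-r}.
$$

Fix $\eta\in(0,1]$ with $\eta\|\varphi\|_2\le\gamma/4$ for all $\lambda$. For small $\varepsilon$, let $\lambda$ be the largest power of 2 with $\varepsilon\le\eta\lambda^{-r}$. Then (7) gives

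$$
\tfrac14\gamma\lambda^{-r}\le C\lambda^{-D/2}\big(2A(G)^{1/2}\lambda^{-r}+\lambda^{-K}\big).
$$

Since $K>r$, we obtain $A(G)\gtrsim\lambda^D\gtrsim\varepsilon^{-D/r}$.

For the last assertion, take $f=c_1\lambda^{-r}\cos(\lambda|x|^2)$. For a small constant $c_1>0$ this lies in the unit ball of $C^r(I^d)$ for all $\lambda\ge1$. Jackson's theorem supplies a value of $C_0$ independent of $\lambda$, and the same argument applies with $c_1\gamma$ in place of $\gamma$. Q.E.D.

## 3 Generalization and Further Discussion

Chen and Bastani also apply their theorem to decision functions. Such a function is irregular only along the boundary of its region, and this changes the exponent. Let $f_\circ$ be the indicator of the ball $|x|\le1/3$.

**Theorem 2** *Let $d\ge3$. There are $c,\varepsilon_0>0$, depending only on $d$, such that for $0<\varepsilon\le\varepsilon_0$ every ridge network with $\|f_\circ-G\|_2\le\varepsilon$ satisfies*

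$$
A(G)\ge c\,\varepsilon^{-2(d-2)}.
$$

**Proof.** Mollifying $f_\circ$ at scale $1/n$ changes it by $O(n^{-1/2})$ in $L^2$ and gives a function of $W^{1,2}$ norm $O(n^{1/2})$. By Jackson's theorem, $E_n(f_\circ)\lesssim n^{-1/2}$.

Apply Lemma 3 with $r=1/2$, $K=4$ and $\kappa(s)=\beta(\lambda(s-1/9))$. Here $\beta$ is smooth and supported in $[-1/100,1/100]$, its derivatives of orders $0,\dots,4d+5$ are bounded by 1, and $\beta^{(4d+3)}(0)>0$. With $s=|x|^2$,

$$
\varphi(x)=16s^2\beta^{(4d+4)}\big(\lambda(s-1/9)\big)+O(1/\lambda),
$$

and $\varphi$ is supported in a shell of thickness $O(1/\lambda)$. Hence $\|\varphi\|_2\lesssim\lambda^{-1/2}$. One integration by parts in $s$ gives

$$
\int f_\circ\varphi=\gamma\lambda^{-1}+O(\lambda^{-2})
$$

for some $\gamma>0$.

Define $\lambda$ by $\varepsilon=\eta\lambda^{-1/2}$, where $\eta\le1$ is a sufficiently small constant. For small $\varepsilon$, inequality (7) becomes

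$$
\tfrac12\gamma\lambda^{-1}\le C\lambda^{-D/2}\big(2A(G)^{1/2}\lambda^{-1/2}+\lambda^{-4}\big).
$$

Therefore $A(G)\gtrsim\lambda^{D-1}\gtrsim\varepsilon^{-2(d-2)}$. Q.E.D.

We add three remarks on the scope of these bounds.

*Narrow bands.* Suppose that the activation function vanishes outside $[-1,1]$ and that every input weight vector has length at least $1/h$. Each unit is then active only on a slab of width at most $2h$, so $A(G)\lesssim Nh$. For the targets of Theorem 1 this gives

$$
N\gtrsim h^{-1}\varepsilon^{-(d-1)/r}. \tag{12}
$$

The cost of narrow bands thus multiplies the cost of accuracy, even when no two units are parallel.

*Activation functions with tails.* A Gaussian unit is never exactly silent. One may evaluate such a network by skipping each unit whose response is below a fixed threshold, which may differ between units. The function so computed is again a ridge network. Theorems 1 and 2 bound the average number of retained units in terms of the error of that function.

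*A second hidden layer.* The restriction to one hidden layer is essential. By Kolmogorov's theorem [15], every continuous $f$ on $I^d$ has the form $\sum_{q=0}^{2d}\Psi_q(\sum_{i=1}^d\psi_{qi}(x_i))$ with continuous univariate functions. As in Kůrková's argument for sigmoidal networks [16], we may approximate each of these functions separately. With the Hermite groups of the next section, the first hidden layer needs $d$ groups, shared by all $q$, and the second needs $2d+1$. So at most $6d+2$ units are active at a time, for every continuous target and every uniform accuracy.

## 4 Network Example

We now show that the Hermite network attains both lower bounds. Let $J=[-3\sqrt d-1,\,3\sqrt d+1]$. Given a unit vector $w$, a Lipschitz function $g$ on $J$ and a knot spacing $0<h\le1$, the corresponding *Hermite group* computes

$$
\sum_{j:\,jh\in J}g(jh)\,H\Big(\frac{w\cdot x}{h}-j\Big).
$$

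Units with output weight zero are deleted. A Hermite network is a finite sum of such groups.

We have $H\ge0$ and $H(z)+H(1-z)=1$ on $[0,1]$. So at each $x\in I^d$ at most two units of a group are active, and the output is a convex combination of the values of $g$ at the two neighbouring knots. It differs from $g(w\cdot x)$ by at most $h\operatorname{Lip}(g)$.

**Theorem 3** *Let $d\ge2$, $r>0$ and $0<\varepsilon\le1$. Let $f$ be $f_r$ or a member of the unit ball of $C^r(I^d)$. Then a Hermite network of peak activity $O(\varepsilon^{-(d-1)/r})$ approximates $f$ uniformly within $\varepsilon$.*

**Proof.** This is the classical route through polynomials [17]. By Jackson's theorem or (11), $f$ is uniformly within $\varepsilon/2$ of a polynomial of degree less than $n$, where $n\lesssim\varepsilon^{-1/r}$. Such a polynomial is a sum of

$$
l=\binom{n-1+D}{D}\le n^D
$$

univariate polynomials in linear forms [17]. Replace each by a Hermite group, with $h$ small enough that the total additional error is at most $\varepsilon/2$. At most $2l$ units are active at any point. Q.E.D.

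This network has $O(l/h)$ units. Hence (12) is also sharp, once $h$ is sufficiently small in terms of $f$ and $\varepsilon$.

For $f_\circ$, the same construction in $L^2$ uses $O(\varepsilon^{-2(d-1)})$ groups. We save a factor $\varepsilon^{2}$ in activity by keeping most groups short. The directions are chosen by stratified sampling, an idea used for networks by Makovoz [18].

**Theorem 4** *Let $d\ge3$ and $0<\varepsilon\le1$. There is a Hermite network $G$ with $\|f_\circ-G\|_2\le\varepsilon$ and $A(G)\lesssim\varepsilon^{-2(d-2)}$.*

**Proof.** *Step 1: an integral representation.* The Fourier transform of $f_\circ$ is $v(|\xi|)$, where $v(\tau)=c\,\tau^{-d/2}J_{d/2}(\tau/3)$. By the standard asymptotics of Bessel functions, for $\tau\ge1$,

$$
v(\tau)=\operatorname{Re}\big(e^{\mathrm i\tau/3}a(\tau)\big),\qquad|a^{(i)}(\tau)|\le C_i\,\tau^{-(d+1)/2-i}.
$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and equal to 0 on $[2,\infty)$. For a power of two $\Lambda\ge2$, let $f^\Lambda$ have Fourier transform $v(|\xi|)\chi(|\xi|/\Lambda)$. Plancherel's formula gives $\|f_\circ-f^\Lambda\|_2\lesssim\Lambda^{-1/2}$. By Fourier inversion, $f^\Lambda(x)$ is the average of $g(w\cdot x)$ over the unit sphere, where

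$$
g(t)=c\int_0^\infty v(\tau)\,\chi(\tau/\Lambda)\,\tau^D\cos(\tau t)\,d\tau .
$$

Put $\delta(t)=\big||t|-1/3\big|$, and split this integral smoothly into dyadic pieces. For $i=0,1$, integration by parts shows that the piece $\tau\approx\mu$ contributes $O(\mu^{D/2+i}(1+\mu\delta(t))^{-d-1})$ to $g^{(i)}(t)$. The piece $\tau\le2$ contributes $O(1)$. Summing gives

$$
|g^{(i)}(t)|\lesssim(\delta(t)+1/\Lambda)^{-D/2-i}\qquad(t\in J,\ i=0,1).
$$

*Step 2: short profiles.* Write $g=\sum_\mu g_\mu$ on $J$, with $\mu=1,2,4,\dots,\Lambda$, where

$$
g_1=(1-\chi(2\delta))g,\qquad g_\mu=(\chi(\mu\delta)-\chi(2\mu\delta))g\quad(1<\mu<\Lambda),\qquad g_\Lambda=\chi(\Lambda\delta)g .
$$

Then $\operatorname{Lip}(g_\mu)\lesssim\mu^{D/2+1}$, and $g_\mu$ vanishes outside two intervals of length $O(1/\mu)$.

*Step 3: the directions.* Set

$$
L_\mu=\mu^D(\Lambda/\mu)^{(D+1)/(D+2)}.
$$

Partition the sphere into $O(L_\mu)$ cells of diameter at most $L_\mu^{-1/D}$. Their normalized measures $p_i$ are $O(1/L_\mu)$. Choose $w_i$ independently and uniformly in the $i$th cell, and put

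$$
G_\mu(x)=\sum_ip_i\,g_\mu(w_i\cdot x).
$$

The expectation of $G_\mu(x)$ is the spherical average of $g_\mu(w\cdot x)$.

For $w,\tilde w$ in one cell, the difference $g_\mu(w\cdot x)-g_\mu(\tilde w\cdot x)$ is $O(\mu^{D/2+1}L_\mu^{-1/D})$ on $I^d$. It vanishes outside a set of volume $O(1/\mu)$. By independence,

$$
\mathbb E\|G_\mu-\mathbb EG_\mu\|_2^2\lesssim L_\mu^{-1}\cdot\mu^{D+2}L_\mu^{-2/D}\cdot\mu^{-1}=\Lambda^{-1}(\mu/\Lambda)^{1/D}.
$$

For each $\mu$, fix directions that achieve this bound. The triangle inequality then gives $\|f_\circ-\sum_\mu G_\mu\|_2\lesssim\Lambda^{-1/2}$. Choose $\Lambda$ of order $\varepsilon^{-2}$ so that this error is at most $\varepsilon/2$.

*Step 4: the network.* Replace each term of each $G_\mu$ by a Hermite group. Take $h\le1/\Lambda$ small enough that the additional error is at most $\varepsilon/2$. A group belonging to $G_\mu$ is active on a set of volume $O(1/\mu)$, with at most two units at a time. Therefore

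$$
A(G)\lesssim\sum_\mu\frac{L_\mu}{\mu}=\Lambda^{D-1}\sum_\mu(\mu/\Lambda)^{D-1-\frac{D+1}{D+2}}\lesssim\Lambda^{D-1}\lesssim\varepsilon^{-2(d-2)} .
$$

The last sum is bounded because $D\ge2$. Q.E.D.

## 5 Conclusion

We have measured three layer networks by the number of hidden units that respond to an input. For the unit ball of $C^r$ in dimension $d\ge2$, Theorems 1 and 3 give the exact order $\varepsilon^{-(d-1)/r}$. It is the same for mean and peak activity, and for every $L^p$ norm with $2\le p\le\infty$. For the ball indicator $f_\circ$ in dimension $d\ge3$, Theorems 2 and 4 give the exact order $\varepsilon^{-2(d-2)}$ for mean activity and $L^2$ error. In both problems the Hermite network is optimal up to a constant factor, among networks of any size with any bounded Borel activation functions.

Our argument relies on the Hilbert–Schmidt norm and does not settle the order for $p<2$. The order for the indicator of a disc in the plane is also left open, as is the best dependence of the constants on $d$.

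## Appendix

**Definition** The circle is $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure $d\psi/2\pi$. Fourier coefficients are $\hat u(n)=\frac1{2\pi}\int_{\mathbb T}u(\psi)e^{-\mathrm in\psi}d\psi$. The Chebyshev polynomials are defined by $T_n(\cos\psi)=\cos n\psi$.

**Definition** For an integer $r$, the norm of $C^r(I^d)$ is the largest supremum of a partial derivative of order at most $r$. For other $r>0$, it is the $C^{\lfloor r\rfloor}$ norm plus the largest Hölder seminorm, of exponent $r-\lfloor r\rfloor$, of a derivative of order $\lfloor r\rfloor$.

**Definition** The Sobolev norm on the line is given by $\|F\|_{W^{s,2}}^2=\int(1+\tau^2)^s|\hat F(\tau)|^2d\tau$. On the cube, $\|f\|_{W^{1,2}}^2=\|f\|_2^2+\|\nabla f\|_2^2$.

**Definition** For a matrix $M$, the Hilbert–Schmidt norm $\|M\|_{HS}$ is the square root of the sum of the squared moduli of its entries. The operator norm $\|M\|_{op}$ is its largest singular value.
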